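# Sharp Signal Thresholds for Variable Selection by the Generalized Elastic Net with $\ell_\infty$ Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized elastic net combines an $\ell_r$-norm loss with a ridge term and an $\ell_q$ penalty, and $r=\infty$ is the recommended choice for uniform noise. We ask how large the nonzero coefficients must be for its global minimizers to select the correct predictors. For Gaussian designs and every $0<q<1$, we determine this threshold up to constant factors. It scales as $1/n$, against $n^{-1/2}$ in least squares theory, and its dependence on the sparsity and the dimension is governed by $q$. For bounded sparsity it matches the information-theoretic limit if and only if $q\le 2/3$. For $q=1$ and sufficiently many predictors, no tuning recovers the signs, however strong the signal is.

**Keywords:** Sparse linear regression, Generalized elastic net penalty, Chebyshev estimator, Uniform noise, Support recovery

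## 1 Introduction

We study the linear model
$$y=X\underline\beta+\varepsilon,$$
where $X\in\mathbb R^{n\times p}$ has independent $N(0,1)$ entries and $\varepsilon$, independent of $X$, has independent entries uniform on $[-a,a]$. The vector $\underline\beta$ has a support $T$ of size $s\ge1$, and $b:=\min_{j\in T}|\underline\beta_j|$.

The Lasso [2] and the elastic net [3] estimate $T$ by penalized least squares. Ding, Yao, Li and Xiao [1] use an $\ell_q$ penalty together with an $\ell_r$-norm loss adapted to the noise. For uniform noise their model is
$$\min_{\beta\in\mathbb R^p}\Big\{F(\beta):=\|X\beta-y\|_\infty+\lambda_2\|\beta\|_2^2+\lambda_1\|\beta\|_q^q\Big\}.\tag{1.1}$$
They study stationary points and algorithms, and they choose $q$ by simulation. This leaves a statistical question: how large must $b$ be for (1.1) to select $T$, and how does the answer depend on $q$?

For least squares, selection by convex and concave penalties is well understood [4–9]. The guarantees require $b$ of order at least $a\sqrt{(\log p)/n}$. Much less is known for the $\ell_\infty$ loss, which is also used for quantized data [10]. Knight [11] obtained the rate $1/n$ for the unpenalized estimator in fixed dimension. Yi and Neykov [12] gave nonasymptotic error bounds for it and for its $\ell_1$-penalized version. Degraux et al. [13] gave a deterministic criterion for support stability with the $\ell_1$ penalty, and found that it was never met for the $\ell_\infty$ loss in their simulations. We know of no earlier selection guarantee for (1.1) at the scale $1/n$.

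Write $L:=\log p$, let $0<q<1$, and assume
$$s^4\le n\le p\le\exp\big(n^{(1-q)/4}\big).\tag{1.2}$$
We show that the threshold is, up to constant factors,
$$b_q:=\frac an\times\begin{cases}\sqrt s\,L^{\frac{2-q}{2-2q}},& s\ge L,\\[1mm] s^{\frac1{2-2q}}\,L,& s\le L,\ q\le 2/3,\\[1mm] s^{3/2}L^{\frac q{2-2q}},& s\le L,\ q\ge2/3.\end{cases}\tag{1.3}$$
Above $b_q$, with suitable tuning, every global minimizer has the correct signs and error $O(as/n)$ (Theorem 1). Below
$$b_0:=a\sqrt s\,L/n$$
no estimator finds $T$ (Theorem 3). Between $b_0$ and $b_q$, for coefficients of equal size, every tuning either selects an irrelevant predictor or has relative error above $q/2$ (Theorem 2).

Thus (1.1) is always within a factor $L^{q/(2-2q)}$ of the information-theoretic limit. For bounded $s$ it attains that limit exactly when $q\le2/3$. Nonconvexity is essential, since for $q=1$ and $p\ge n^4$ sign recovery fails at every signal strength (Theorem 4).

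As in [12], we work with the observations whose noise is close to $\pm a$. The main difficulty arises when $s\gg L$, where we must control a single coordinate of a minimizer of a function that is neither smooth nor convex. Leave-one-out arguments such as [14] rely on both properties. We instead condition on a shifted noise vector and obtain a restoring force from Tweedie's formula [15]. For necessity we build a better competitor out of irrelevant predictors, in the spirit of the quotient property [16].

Section 2 collects estimates for the loss. Section 3 proves recovery above the threshold, Section 4 proves the three negative results, and Section 5 concludes.

## 2 Some properties of the loss

### 2.1 Preliminary results

Except in Theorem 4, we fix $q,\alpha\in(0,1)$ and assume (1.2). Positive constants $c,C,c_1,C_1,\dots$ depend only on $q$ and $\alpha$, unnumbered ones may change from line to line, and $p$ is sufficiently large. The rows of $X$ are $x_i^\top$, its columns are $X_j$, and $\bar T$ is the complement of $T$. We put
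$$\ell(h):=\|\varepsilon-Xh\|_\infty,\qquad \psi(t):=\lambda_2t^2+\lambda_1|t|^q .$$

**Definition 1.** A vector $\beta$ *recovers* $\underline\beta$ if $\operatorname{Sign}(\beta)=\operatorname{Sign}(\underline\beta)$ and $\|\beta-\underline\beta\|_2\le\frac q2\|\underline\beta\|_2$.

Let $\kappa:=L/s$ and $H(x):=\max\{x^{q/2},x^{1-q/2}\}$, and define
$$\Lambda:=\max_{K\ge1}\frac{K^{1-q}}{H(K/\kappa)}=\begin{cases}\kappa^{1-q/2},&\kappa\le1,\\ \kappa^{\max\{1-q,\,q/2\}},&\kappa\ge1.\end{cases}\tag{2.1}$$
The ratio equals $\kappa^{q/2}K^{1-3q/2}$ for $K\le\kappa$ and decreases for $K\ge\kappa$, which is the origin of the value $2/3$. Formula (1.3) reads $b_q=(as/n)(\sqrt s\Lambda)^{1/(1-q)}$.

Dividing $y,\beta,a$ by $\delta$ replaces $(\lambda_1,\lambda_2)$ by $(\delta^{q-1}\lambda_1,\delta\lambda_2)$ and leaves our theorems unchanged. **In the lemmas and the proofs of Theorems 1 and 2 we therefore take $a=n/s$.** Then
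$$a\ge n^{3/4},\qquad L=\sqrt s\,b_0\le\sqrt s\,b_q\le L^{1/(1-q)}\le n^{1/4}.\tag{2.2}$$

We call $u\in\partial\|\cdot\|_\infty(\varepsilon-Xh)$ a *multiplier at $h$*. If $\ell(h)>0$, then $\|u\|_1=1$, and $u$ is supported on the residuals of largest modulus and has their signs. By [1, Theorems 1 and 2], a local minimizer $\hat\beta=\underline\beta+\hat h$ has a multiplier with
$$X_j^\top u=\psi'(\hat\beta_j),\qquad |\hat\beta_j|\ge\big(q\lambda_1/\|X_j\|_\infty\big)^{1/(1-q)}\qquad\text{whenever }\hat\beta_j\ne0.\tag{2.3}$$

Below, $g$ denotes a standard Gaussian vector of the appropriate dimension.

**Lemma 1.** *Let $G$ be a standard Gaussian matrix, and let $f$ be a sublinear function with $f\le\|\cdot\|_2$. Let $N$ be a norm with $N\ge x\|\cdot\|_2$ and $\mathbb E\sup_{N(h)\le1}\langle g,h\rangle\le3$. With probability at least $1-e^{-x^2/2}$,*
$$\big|f(Gh)-\|h\|_2\,\mathbb Ef(g)\big|\le CN(h)\quad\text{for all }h .$$

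*Proof.* By the general matrix deviation inequality [17, Theorem 11.1.5], the expected supremum of the left side over a symmetric set is at most an absolute constant times its Gaussian width. Over the unit ball of $N$ this supremum is a $1/x$-Lipschitz function of $G$, so Gaussian concentration applies. ∎

Let $\mathsf m_k$ be the expected maximum of $k$ independent standard Gaussians, so that $\mathsf m_2=\pi^{-1/2}$ and $\mathsf m_k\sim\sqrt{2\log k}$. Suppose $G$ contains $m$ disjoint blocks of $k$ rows. Taking for $f$ the sum of the block maxima divided by $\sqrt m$, we get, with the same probability,
$$\max_i(Gh)_i\ge\mathsf m_k\|h\|_2-CN(h)/\sqrt m\quad\text{for all }h.\tag{2.4}$$

### 2.2 Observations near the edge of the noise

Set
$$z_i:=a-|\varepsilon_i|,\qquad I_K:=\{i:z_i\le K\},\qquad w_i:=(1+z_i)^{1/4},\qquad \|u\|_w:=\sum_iw_i|u_i|.$$
Split $T$ into halves $T_1,T_2$ whose sizes differ by at most one. A set $D$ is *admissible* if it is obtained from one half by deleting at most $1+s/L$ elements.

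**Lemma 2.** *There is a constant $K_0\ge1$ such that, with probability at least $1-\alpha/2$, the following hold for all $h\in\mathbb R^p$ and $u\in\mathbb R^n$.*

(a) *$\ell(h)\ge a-K+\frac12\|h\|_2-C\sqrt{\kappa/K}\,\|h_{\bar T}\|_1$ for $K_0\le K\le a$.*

(b) *$\sum_{i\in I_K}(x_i^\top h)^2\le CKs\,(\|h\|_2^2+\kappa\|h_{\bar T}\|_1^2)$ for $K\ge K_0$.*

(c) *$\sqrt s\|u\|_2\le C(\|X_D^\top u\|_2+\|u\|_w)$ for every admissible $D$.*

(d) *$\|X_j\|_\infty\le3\sqrt L$ and $|X_j^\top u|\le\|u\|_w+C\sqrt{s+L}\,\|u\|_2$ for every $j$.*

*Proof.* It suffices to treat $K_0$ and $K$ that are powers of two. The size of $I_K$ is binomial with mean $s\min\{K,a\}$, and $\mathbb E\sum_iw_i^{-8}\le s$. By the Chernoff and Markov inequalities, with probability at least $1-\alpha/4$ we have $\sum_iw_i^{-8}\le Cs$, $|I_K|\le2Ks$ for all $K\ge K_0$, and $|I_K|\ge Ks/2$ for $K_0\le K\le a$. Condition on such an $\varepsilon$.

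For $x\ge\sqrt s$, the norm $N(h)=x\|h\|_2+\sqrt L\|h_{\bar T}\|_1$ satisfies the hypotheses of Lemma 1. Moreover,
$$\ell(h)\ge a-K+\max_{i\in I_K}\big(-\operatorname{Sign}(\varepsilon_i)\,x_i^\top h\big).\tag{2.5}$$
Since $\mathsf m_2>1/2$, (a) follows from (2.4) with $k=2$ and $x=K^{1/4}\sqrt s$. Part (b) follows from Lemma 1 with $f=\|\cdot\|_2$ and $x=\sqrt{Ks}$. The failure probabilities have a small sum when $K_0$ is large.

For $M\ge1$ we have
$$|\langle g,u\rangle|\le M\|u\|_w+\|(|g|-Mw)_+\|_2\|u\|_2,\qquad \mathbb E\|(|g|-Mw)_+\|_2^2\le CM^{-8}s .$$
With $M=1$, Gaussian concentration and a union bound give (d).

Part (c) is an inequality of Kashin type [18]. It is trivial for bounded $s$, because $\|u\|_2\le\|u\|_w$. For large $s$, apply Lemma 1 to $X_D^\top$ with $f=\|\cdot\|_2$ and $N(u)=\theta\sqrt s\|u\|_2+M\|u\|_w$, taking first $\theta$ small and then $M$ large. Since $|D|\ge s/3$, this gives (c) for a fixed $D$ outside an event of probability $e^{-\theta^2s/2}$. For large $s$ and $L$ there are at most $e^{\theta^2s/4}$ admissible sets. ∎

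## 3 Recovery above the threshold

In this section we assume
$$A\Big(\frac{as}n\Big)^{1-q}\Lambda\le\lambda_1\le\frac{b^{1-q}}{A\sqrt s},\qquad 0\le\lambda_2\le\lambda_1\|\underline\beta\|_\infty^{q-2}.\tag{3.1}$$
Such parameters exist exactly when $b\ge A^{2/(1-q)}b_q$. The large constant $A$ is chosen last, and no other constant depends on it. We work on the event of Lemma 2.

For $j\in T$, (3.1) gives $\lambda_2|\underline\beta_j|\le\lambda_1|\underline\beta_j|^{q-1}\le1/(A\sqrt s)$. With (2.2) it also gives $\lambda_2\le1/A$. Using $(1-x)^q\ge1-x$ on $[0,1]$, we obtain for $j\in T$
$$\begin{aligned}\psi(\underline\beta_j)-\psi(\underline\beta_j+t)&\le3\min\{|t|/(A\sqrt s),\ \lambda_1|t|^q\},\\ |\psi(\underline\beta_j+t)-\psi(\underline\beta_j)|&\le 3A^{-1}(|t|/\sqrt s+t^2),\\ |\psi'(\underline\beta_j+t)|&\le5/(A\sqrt s)\qquad\text{if }|t|\le b/2.\end{aligned}\tag{3.2}$$

### 3.1 Error bounds and multipliers

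We first locate all nearly optimal points.

**Lemma 3.** *There is $C_1\ge2K_0$ such that $F(\underline\beta+h)\le F(\underline\beta)+1$ implies*
$$\|h\|_2+\lambda_1\|h_{\bar T}\|_q^q\le C_1,\qquad\sqrt\kappa\|h_{\bar T}\|_1\le C_1A^{-1/2},\qquad\ell(h)\ge a-C_1.\tag{3.3}$$

*Proof.* Let $v:=h_{\bar T}$ and $E:=\frac14\|h\|_2+\lambda_1\|v\|_q^q$. By $\ell(0)\le a$ and (3.2),
$$\ell(h)+\lambda_1\|v\|_q^q\le a+1+3\min\{\|h\|_2/A,\ \lambda_1s^{1-q/2}\|h\|_2^q\}.\tag{3.4}$$
Together with Lemma 2(a), this gives
$$E\le2K+C\sqrt{\kappa/K}\,\|v\|_1\qquad(K_0\le K\le a).\tag{3.5}$$

Put $E_1:=\max\{E,1\}$. By (2.1) and (3.1), $\|v\|_q^q\le A^{-1}E_1^qH(E_1/\kappa)$. If $E_1\le\kappa$ we use $\|v\|_1\le\|v\|_q$. Otherwise we use Hölder's inequality $\|v\|_1^{2-q}\le\|v\|_q^q\|v\|_2^{2-2q}$. In both cases
$$\|v\|_1\le4A^{-1/2}E_1\sqrt{E_1/\kappa}.\tag{3.6}$$
If $4K_0\le E\le4a$, then (3.5) with $K=E/4$ gives $E\le E/2+CA^{-1/2}E$, which is impossible.

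If $E>4a$, then (3.4) and $\lambda_1\ge Aa^{1-q}/H(a/\kappa)$ give
$$\|v\|_q^q\le\frac{2a}{\lambda_1}+3s^{1-q/2}(4E)^q\le\delta\,(4E)^q(a/\kappa)^{1-q/2},\qquad\delta:=\frac2A+3\sqrt{L/a}.$$
By Hölder's inequality, $\|v\|_1\le4\delta^{1/2}E\sqrt{a/\kappa}$. Since $\delta$ is small, this contradicts (3.5) with $K=a$.

Hence $E<4K_0$, and (3.3) follows from (3.6) and Lemma 2(a). ∎

Next we show that multipliers are spread over about $s$ observations.

**Lemma 4.** *Let $h$ satisfy (3.3), and let $u$ be a multiplier at $h$. Suppose that in one half of $T$, all but at most one of the indices $k$ with $|h_k|\le b/2$ satisfy $|X_k^\top u|\le s^{-1/2}$. Then $\sqrt s\|u\|_2+\|u\|_w\le C_2$.*

*Proof.* By (2.2), at most $4C_1^2s/L^2\le s/L$ indices have $|h_k|>b/2$. So $\|X_D^\top u\|_2\le1$ for some admissible $D$, and Lemma 2(c) gives
$$\sqrt s\|u\|_2\le C(1+\|u\|_w).$$
If $u_i\ne0$, then $|x_i^\top h|\ge z_i-C_1$. By Lemma 2(b), for $K\ge4C_1$ at most $Cs/K$ such rows have $K/2<z_i\le K$. Summing over dyadic ranges, we get $\sum_{u_i\ne0,\,z_i>K}w_i^2\le Cs/\sqrt K$. Therefore
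$$\|u\|_w\le(1+K)^{1/4}+CK^{-1/4}\sqrt s\|u\|_2 .$$
Taking for $K$ a large constant completes the proof. ∎

It follows that the optimal loss lies a constant below $a$.

**Lemma 5.** *There is $c_1\le1/2$ such that, outside an event of probability $\alpha/4$, $F(\underline\beta+h)\le\min F+c_1$ implies $\ell(h)\le a-4c_1$.*

*Proof.* Let $h^o$ minimize $\ell$ among vectors supported in $T$. It satisfies (3.3) by Lemma 2(a), and it has a multiplier $u$ with $X_T^\top u=0$. Lemma 4 gives $\|u\|_2\le C_2/\sqrt s$.

For small $c_1$, Markov's inequality gives $|I_{12c_1}|\le s/(4C_2^2)$ with probability at least $1-\alpha/4$. These rows then carry at most half of $\|u\|_1$, so
$$\ell(h^o)=u^\top\varepsilon\le a-\sum_i|u_i|z_i\le a-6c_1 .$$
By (3.2) and (3.3), $\ell(h)\le\ell(h^o)+c_1+C/A\le a-4c_1$. ∎

### 3.2 Slope of the profile function

When $s\gg L$, Lemmas 2(d) and 4 give only $|X_j^\top u|\le C$, whereas we need the order $\sqrt\kappa$. To obtain it, we consider
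$$W_j(t):=\min\{F(\underline\beta+h):h_j=t\}-\psi(\underline\beta_j+t),\qquad\eta:=p^{-2/(q(1-q))}.$$

**Lemma 6.** *Let $C_3$ be a constant, and suppose that $\lambda_1\le C_3$ and $\kappa\le C_3/A$. There are $c_2\le1\le C_4$ such that, outside a further event of probability $C/p$,*
$$W_j\big(t-\eta\operatorname{Sign}(t)\big)\le W_j(t)+\eta\,(C_4\sqrt\kappa-c_2|t|)$$
*for all $j$ and all $|t|\ge\eta$ with $W_j(t)+\psi(\underline\beta_j+t)\le\min F+c_1$.*

*Proof.* By changing the signs of $X_j$ and $\underline\beta_j$, it suffices to treat $t>0$. Since $s\ge AL/C_3$, each probability of the form $e^{-cs}$ below is at most $p^{-5}$.

Choose $K\ge K_0$ with $C_2K^{-1/4}\le1/4$, and then $\theta\in(0,1/2)$ with $C_2\sqrt{3\theta K}\le1/4$. Let $Q:=\{1,\dots,\lceil\theta n\rceil\}$. Outside an event of probability $e^{-cs}$ we have $|Q\cap I_K|\le3\theta Ks$.

*Step 1: a conditional estimate.* Fix $j$, a half $T'$ of $T$, an integer $1\le m\le|Q|$, and numbers $t,\rho>0$. Let $J$ consist of the $m$ indices $i\in Q$ with the largest values of $\varepsilon_i-tX_{ij}$, and let $\bar x$ be the mean of $x_i$ over $J$. Let $\nu\in\mathbb R^p$ be the unit vector obtained by restricting $\bar x$ to $T'\setminus\{j\}$ and normalizing. Define
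$$V(\xi):=\min_{d_j=0,\ d\perp\nu}\Big\{\|\xi-Xd\|_\infty+\sum_{k\ne j}\psi(\underline\beta_k+\rho\nu_k+d_k)\Big\}.$$
Put $\xi:=\varepsilon-tX_j-\rho X\nu$ and $\Psi(t,\rho):=V(\xi)$. Thus $\Psi(t,\rho)$ is $W_j(t)$ with the added constraint $\langle h,\nu\rangle=\rho$.

The function $V$ is $1$-Lipschitz for $\|\cdot\|_\infty$. Given $X$, there are finitely many possible $J$, and $\varepsilon$ has a density. Hence $u:=\nabla V(\xi)$ exists almost surely.

Let $\zeta_i:=\varepsilon_i-tX_{ij}$ and $\rho_i:=0$ for $i\in Q$. Let $\zeta_i:=\xi_i$ and $\rho_i:=\rho$ for $i\notin Q$. We condition on

- the vector $\zeta$;
- the entries $X_{ik}$ with $i\in Q$ and $k\ne j$;
- the projections of the remaining rows onto $\{e_j,\nu\}^\perp$.

These data determine $\nu$, $V$ and $\xi$, and therefore $u$.

Let $\varphi$ be the standard normal density, and let $f_\sigma$ be the noise density convolved with $N(0,\sigma^2)$. Conditionally, the entries $X_{ij}$ of $X_j$ are independent, with densities proportional to $\varphi(x)f_{\rho_i}(\zeta_i+tx)$. The second factor is log-concave. By the Brascamp–Lieb inequality [19], every exponential tilt of such a density has variance at most one, so each entry is $1$-sub-Gaussian about its mean. Differentiating the convolution (Tweedie's formula) shows that this mean is $t(\log f_{\sigma_i})'(\zeta_i)$, where $\sigma_i^2=t^2+\rho_i^2$. Hence, with probability at least $1-p^{-M^2/2}$,
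$$X_j^\top u\le t\sum_iu_i(\log f_{\sigma_i})'(\zeta_i)+M\sqrt L\|u\|_2.\tag{3.7}$$

Call $(t,\rho)$ *bad* if $u$ does not exist or (3.7) fails. Put $\eta':=\eta^{2/q}$, and choose $M=M(q)$ so that $p^{-M^2/2}\le p^{-3}\eta^2\eta'$. There are at most $2p^2$ triples $(j,T',m)$. By Fubini's theorem and Markov's inequality, with probability at least $1-C/p$, the bad part of $(0,C_1+1]^2$ has area at most $\eta^2\eta'$ for every triple.

*Step 2: choice of $m$ and $T'$.* Now let $j,t$ be as in the statement, and let $h$ attain $W_j(t)$. It satisfies (3.3) and $\ell(h)\le a-4c_1$.

Some open interval of length $c_1/n$ in $[a-2c_1,a-c_1]$ contains none of the numbers $\varepsilon_i-tX_{ij}$, $i\in Q$. Let $J$ consist of the indices above this gap, and put $m:=|J|$. By Lemma 2(d), the same $J$ is obtained in Step 1 for every $t'\in[t-\eta,t]$.

The set $J$ contains every $i\in Q$ with $\varepsilon_i\ge a-c_1$ and $X_{ij}\le0$. So $m\ge cs$ for all $j$, outside an event of probability $pe^{-cs}$. For each $j$ at most $n^3$ sets $J$ can occur, and this family depends only on $(\varepsilon,X_j)$. Gaussian tail bounds and a union bound thus give, with probability at least $1-C/p$,
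$$\|\bar x_{T\setminus\{j\}}\|_2\le2\sqrt{s/m}\le C,\qquad\max_{k\ne j}|\bar x_k|\le4\sqrt{L/m}\le C\sqrt\kappa .$$
Averaging $\varepsilon_i-x_i^\top h\le a-4c_1$ over $J$ gives $\sum_{k\ne j}\bar x_kh_k\ge2c_1$. By (3.3), the indices in $\bar T$ contribute at most $CA^{-1/2}\le c_1$. One half $T'$ therefore contributes at least $c_1/2$. For this half,
$$\rho_0:=\langle h,\nu\rangle\in[c,C_1].$$

*Step 3: the slope on a rectangle.* Let $(t',\rho)\in[t-\eta,t]\times[\rho_0,\rho_0+\eta']$ not be bad, and let $h'$ attain $\Psi(t',\rho)$. Because $\lambda_1\le C_3$, $\lambda_2\le1$ and $\lambda_2\|\underline\beta\|_\infty\le1$, changing $h$ by a vector of length $\delta\le1$ supported in $T\cup\{j\}$ changes $F$ by at most $\sqrt p\,\delta^q$. Consequently $h'$ satisfies (3.3), and
$$\Psi(t,\rho)\le W_j(t)+\sqrt p\,\eta^2.\tag{3.8}$$

Keeping the minimizing $d$ fixed gives an upper bound for $V$ that is exact at $\xi$. Hence $u$ is a multiplier at $h'$. Moving $\xi$ along $X_k$ and $d$ along $e_k$ shows in the same way that $X_k^\top u=\psi'(\underline\beta_k+h'_k)$ for every $k\ne j$ in the other half of $T$ with $|h'_k|\le b/2$. By (3.2), Lemma 4 applies to $u$.

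Each of the following sets of rows now carries at most $1/4$ of $\|u\|_1$:

- the rows outside $I_K$, by the choice of $K$;
- the rows in $Q\cap I_K$, by the choice of $\theta$;
- the rows in $I_K$ where $|x_i^\top(t'e_j+\rho\nu)|$ exceeds a large constant, by Lemma 2(b).

On the remaining rows, $\big||\zeta_i|-a\big|\le C$ and $c\le\sigma_i\le C$. Since $f_\sigma\le1/(2a)$, these rows satisfy
$$|(\log f_{\sigma_i})'(\zeta_i)|\ge\frac1{\sigma_i}\Big[\varphi\Big(\frac{a-|\zeta_i|}{\sigma_i}\Big)-\varphi\Big(\frac{a+|\zeta_i|}{\sigma_i}\Big)\Big]\ge c .$$
On every row, $\zeta_i$ differs from the residual at $h'$ by at most $C\sqrt{sL}<a-C_1$. So $\zeta_i$ has the sign of $u_i$ whenever $u_i\ne0$, and every term of the sum in (3.7) is nonpositive. We conclude that
$$\partial_t\Psi(t',\rho)=-X_j^\top u\ge ct'-C\sqrt\kappa.\tag{3.9}$$

*Step 4: integration.* For some $\rho\in[\rho_0,\rho_0+\eta']$, the bad values of $t'$ have measure at most $\eta^2$. On $[t-\eta,t]$ the vector $\nu$ is constant, so $\Psi(\cdot,\rho)$ is $3\sqrt L$-Lipschitz. Integrating (3.9) and using (3.8), we get
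$$W_j(t-\eta)\le\Psi(t-\eta,\rho)\le W_j(t)+\eta(C\sqrt\kappa-ct)+C\sqrt p\,\eta^2 .$$
The last term is at most $\eta\sqrt\kappa$. ∎

### 3.3 Sign recovery

**Theorem 1.** *There are constants $A$ and $C$ with the following property. If $\lambda_1,\lambda_2$ satisfy (3.1), then with probability at least $1-\alpha$ every global minimizer $\hat\beta$ of (1.1) satisfies*
$$\operatorname{Sign}(\hat\beta)=\operatorname{Sign}(\underline\beta),\qquad\|\hat\beta-\underline\beta\|_2\le C\,as/n .$$
*In particular, $\hat\beta$ recovers $\underline\beta$.*

*Proof.* Let $\hat h:=\hat\beta-\underline\beta$. The error bound is Lemma 3, and by (2.2) the relative error is at most $C_1/L$. To determine the signs, let $C_3\ge1$ be a large constant.

*Case 1: $\lambda_1\ge C_3\max\{1,\kappa^{q/2}\}$.* By (3.1), $b\ge A>2C_1$, so the signs on $T$ are correct. By (3.2), Lemma 4 applies to the multiplier in (2.3). If $\hat h_j\ne0$ for some $j\in\bar T$, then Lemma 2(d) gives
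$$q\lambda_1|\hat h_j|^{q-1}\le|X_j^\top u|\le C\sqrt{1+\kappa}.$$
Also $\lambda_1|\hat h_j|^q\le C_1$. Eliminating $|\hat h_j|$ gives $\lambda_1\le C(1+\kappa)^{q/2}$, which is false for large $C_3$.

*Case 2: $\lambda_1<C_3\max\{1,\kappa^{q/2}\}$.* For $A>C_3$, the inequality $\lambda_1\ge A\Lambda$ forces $\kappa<1$ and $A\kappa\le\lambda_1<C_3$. So Lemma 6 applies.

Suppose $t:=|\hat h_j|>0$ for some $j\in\bar T$. Since $\lambda_1\ge1/s$, the lower bound in (2.3) gives $t\ge\eta$. A step of length $\eta$ towards zero lowers $\psi$ by at least $q\lambda_1t^{q-1}\eta$. Optimality and Lemma 6 then give
$$C_4\sqrt\kappa\ge c_2t+q\lambda_1t^{q-1}\ge c\lambda_1^{1/(2-q)}\ge c\sqrt{A\kappa},$$
which is false for large $A$.

Next suppose $t:=|\hat h_j|>4C_4\sqrt\kappa/c_2$ for some $j\in T$. Move this coordinate towards zero in steps of length $\eta$ until its modulus drops below $t/2$. By (3.2), its penalty never exceeds the initial value by more than $12t^2/A\le c_1$. By induction, Lemma 6 applies at each step and lowers $W_j$ by at least $\eta c_2t/4$. The total decrease is at least $c_2t^2/8>12t^2/A$, which contradicts optimality. Hence $|\hat h_j|\le C\sqrt\kappa$. This is less than $b/2$, because $b\ge L/\sqrt s=\sqrt{L\kappa}$. ∎

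## 4 Failure below the threshold

### 4.1 Fitting with irrelevant predictors

The next lemma bounds the cost of pushing a residual vector below a prescribed level.

**Lemma 7.** *Fix $r\in\mathbb R^n$, $\sigma>0$, $R\ge3\sigma$ and $1\le m\le p^{0.3}$ with*
$$\sum_{i,\pm}e^{(\pm r_i-R)/\sigma}\le m .$$
*With probability at least $1-1/p$ there is a vector $v$ supported in $\bar T$ such that*
$$\|r-Xv\|_\infty\le R,\qquad\|v\|_2\le\sigma,\qquad\|v\|_q^q\le C\sigma^qH(m/L).$$

*Proof.* Put $\theta:=L/(100em)$, $\tau_k:=\sigma(1+\theta)^{-k}$ and $k_*:=\lceil mL\rceil$. Starting from $r^0:=r$, we set
$$r^{k+1}:=r^k-\sqrt{2\theta}\,\tau_{k+1}Z,$$
where $Z$ is a new column of $X_{\bar T}$ at each step. We maintain
$$\sum_{i,\pm}e^{\xi^k_{i,\pm}}\le em,\qquad\xi^k_{i,\pm}:=(\pm r^k_i-R+\sigma)/\tau_k.\tag{4.1}$$
This holds for $k=0$, and $\xi^{k+1}_{i,\pm}=(1+\theta)\xi^k_{i,\pm}\mp\sqrt{2\theta}Z_i$.

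Let $\mu_i$ be the number of least modulus with $\pm\mu_i\ge\sqrt{\theta/2}\,(\xi^k_{i,\pm}+2)$ for both signs. It exists because $\xi^k_{i,+}+\xi^k_{i,-}\le-4$. From $(\xi+2)_+^2\le4e^\xi$ we get $\|\mu\|_2^2\le2\theta em=L/50$.

If $Z$ had the law $N(\mu,I)$, then we would have $\mathbb Ee^{\xi^{k+1}_{i,\pm}}\le e^{\xi^k_{i,\pm}-\theta}$. By Markov's inequality, (4.1) would persist with probability at least $1-e^{-\theta}\ge1/(2m)$. By the Cauchy–Schwarz inequality, for $Z\sim N(0,I)$ it persists with probability at least
$$e^{-\|\mu\|_2^2}/(4m^2)\ge p^{-0.62}/4 .$$
Give each step its own group of $\lfloor(p-s)/k_*\rfloor\ge p^{0.69}$ columns. With probability at least $1-1/p$, every group contains a suitable column.

Since $\theta\ge1/m$, we have $\tau_{k_*}\log(em)\le\sigma$, so (4.1) gives $\|r^{k_*}\|_\infty\le R$. Summing geometric series, we obtain
$$\|v\|_2^2\le\frac{2\theta\sigma^2}{(1+\theta)^2-1}\le\sigma^2,\qquad\|v\|_q^q\le\frac{(2\theta)^{q/2}\sigma^q}{(1+\theta)^q-1}\le C\sigma^qH(m/L).\qquad∎$$

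We also need the fact that, near a vector with equal magnitudes, uniform shrinkage lowers the $\ell_q$ penalty fastest.

**Lemma 8.** *Let $|\underline\beta_j|=b$ on $T$, and let $h$ be supported in $T$ with $\|h\|_2=x\|\underline\beta\|_2$ and $0\le x\le q/2$. Then $\|\underline\beta+h\|_q^q\ge sb^q(1-x)^q$.*

*Proof.* Assume $x>0$. Let $\chi(t):=|t|^q+M(t-1)^2$ with $M:=q(1-x)^{q-1}/(2x)$. On $(0,\infty)$ the derivative $\chi'$ is strictly convex, is positive near $0$ and $\infty$, and vanishes at $1-x$. Also $\chi(1-x)\le\chi(0)$, because $2x\le q(1+x)$. So $1-x$ is the larger of two zeros of $\chi'$, and it minimizes $\chi$ on $\mathbb R$. Summing $\chi(1+h_j/\underline\beta_j)\ge\chi(1-x)$ over $T$ gives the claim. ∎

### 4.2 Necessity for all tuning parameters

**Theorem 2.** *For each $c_0>0$ there is $c_*=c_*(q,\alpha,c_0)>0$ such that the following holds for large $p$. Let $|\underline\beta_j|=b$ on $T$, with $c_0b_0\le b\le c_*b_q$. With probability at least $1-\alpha$, for every $\beta$ supported in $T$ with $\|\beta-\underline\beta\|_2\le\frac q2\|\underline\beta\|_2$ there is $\beta'$ with*
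$$\|X\beta'-y\|_\infty\le\|X\beta-y\|_\infty,\qquad\|\beta'\|_2\le\|\beta\|_2,\qquad\|\beta'\|_q<\|\beta\|_q .$$
*On this event no global minimizer of (1.1) recovers $\underline\beta$, for any $\lambda_1>0$ and $\lambda_2\ge0$.*

*Proof.* We take $c_*\le1$. Let $B:=b\sqrt s$ and $\gamma:=(1-q)/8$. Let $k:=\kappa$ if $\kappa>1$ and $q<2/3$, and $k:=1$ otherwise, so that $k$ attains the maximum in (2.1). Put
$$K_l:=(1+\gamma)^l,\quad\rho_l:=kK_l,\quad\omega_l:=(1-3\gamma)\sqrt{2\log K_l},\quad\sigma_l:=\rho_{l+2}/\omega_l .$$
We use the indices $l\ge l_0$ with $\rho_{l+2}\le B$, where $l_0$ is a large constant. By (2.2) there are $O(\log L)$ of them.

The index $l_0$ is among them. Indeed, if $k=1$, then $B\ge c_0L$ is large. If $k=\kappa>1$, then $B/k\ge c_0s$ and $s^{q/(2-2q)}=b_q/b_0\ge c_0/c_*$, so $B/k$ is large when $c_*$ is small.

Define the levels $R_{l_0}:=a-K_0$ and $R_l:=a+\omega_l\rho_{l+2}$ for $l>l_0$. Here $K_0$ still denotes the constant of Lemma 2.

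*A lower bound for the loss.* By Lemma 2(a), $\ell(h)\ge R_{l_0}$ for all $h$ supported in $T$. For $l>l_0$, the set $I_{K_l}$ contains $s$ blocks of $\lfloor K_l/2\rfloor$ rows, outside an event of probability $e^{-K_l/8}$. Apply (2.4) on $\mathbb R^T$ with $N=\sqrt s(\log K_l)^{1/4}\|\cdot\|_2$, and use (2.5). For $h$ supported in $T$ with $\|h\|_2\ge\rho_l$ we get
$$\ell(h)\ge a+(1-\gamma)\rho_l\sqrt{2\log K_l}\ge R_l.\tag{4.2}$$
The last step uses $(1-3\gamma)(1+\gamma)^2\le1-\gamma$. The failure probabilities $e^{-K_l/8}+e^{-\sqrt{\log K_l}/2}$ sum to less than $\alpha/8$ when $l_0$ is large.

*The competitors.* The residual of $(1-\rho_{l+2}/B)\underline\beta$ is $r=\varepsilon+\rho_{l+2}X\underline\beta/B$, which is independent of $X_{\bar T}$. Direct integration gives
$$\mathbb E\sum_{i,\pm}e^{(\pm r_i-R_l)/\sigma_l}\le s\sigma_l\exp\Big(\frac{a-R_l}{\sigma_l}+\frac{\omega_l^2}2\Big)\le CskK_l^{6\gamma}.$$
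For $l>l_0$ the exponent equals $-\omega_l^2/2$, and for $l=l_0$ it is bounded by a constant. By Markov's inequality, with probability at least $1-\alpha/8$ each of these sums is at most $m_l:=C'skK_l^{7\gamma}$, for a constant $C'$.

By (1.2) and (2.2), $m_l\le p^{0.3}$ and $R_l\ge3\sigma_l$. Lemma 7 thus provides vectors $v^l$ supported in $\bar T$ such that
$$\beta^l:=(1-\rho_{l+2}/B)\underline\beta+v^l$$
has loss at most $R_l$, and
$$\|v^l\|_2\le\rho_{l+2}/\omega_l,\qquad\|v^l\|_q^q\le C\rho_{l+2}^qK_l^{7\gamma}H(k/\kappa)\le C\rho_{l+2}/\Lambda.\tag{4.3}$$

*Comparison.* Given $\beta=\underline\beta+h$ as in the statement, let $l\ge l_0$ be the least index with $\|h\|_2<\rho_{l+1}$. Then $\rho_{l+2}\le B$ and $\rho_{l+2}-\|h\|_2\ge\gamma\rho_{l+2}/2$. We take $\beta':=\beta^l$, whose loss is at most $R_l\le\ell(h)$.

Since $\|h\|_2\le B/2$ and $\omega_l^2\ge4/\gamma$,
$$\|\beta\|_2^2-\|\beta'\|_2^2\ge(B-\|h\|_2)^2-(B-\rho_{l+2})^2-\frac{\rho_{l+2}^2}{\omega_l^2}\ge\frac{\gamma\rho_{l+2}B}4-\frac{\rho_{l+2}^2}{\omega_l^2}\ge0 .$$
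Finally, Lemma 8, (4.3) and $b^{1-q}\le c_*^{1-q}\sqrt s\Lambda$ give
$$\|\beta\|_q^q-\|\beta'\|_q^q\ge q\sqrt s\,b^{q-1}(\rho_{l+2}-\|h\|_2)-\|v^l\|_q^q\ge\frac{\rho_{l+2}}\Lambda\Big(\frac{q\gamma}2c_*^{q-1}-C\Big).$$
This is positive for small $c_*$. ∎

### 4.3 Arbitrary estimators and the convex penalty

Signals weaker than those in Theorem 2 defeat every method, including (1.1) with any data-driven tuning.

**Theorem 3.** *Let $T$ be uniform among the subsets of size $s$, and let $\underline\beta_j=b\le c_0b_0$ on $T$. Every estimator $\hat T$ satisfies $\mathbb P(\hat T=T)\le2c_0+1/L$.*

*Proof.* Let $B:=b\sqrt s$. Compare the law of $y_i$ given $(X,T)$ with the density $e^{-(|y|-a)_+/B}/(2a+2B)$. Since $\mathbb E(|y_i|-a)_+\le B^2/(4a)$, the mean Kullback–Leibler divergence is at most
$$\log(1+B/a)+\frac B{4a}\le\frac{5B}{4a}.$$
So the mutual information between $T$ and $(X,y)$ is at most $\frac54c_0sL$. Since $\log\binom ps\ge\frac34sL$, Fano's inequality gives the claim. ∎

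At the other end, the exponent of $L$ in (1.3) diverges as $q\uparrow1$. At $q=1$ there is no finite threshold.

**Theorem 4.** *Let $q=1$, $p\ge n^4$ and $1\le s\le n-2$. As $n\to\infty$, uniformly in $\underline\beta$ and $a$, the probability tends to zero that (1.1) has a minimizer with the signs of $\underline\beta$ for some $\lambda_1,\lambda_2\ge0$.*

*Proof.* Almost surely the matrix $[X_{I,T},\varepsilon_I,\sigma]$ is nonsingular for every set $I$ of $s+2$ rows and every $\sigma\in\{\pm1\}^{I}$. So at most $s+1$ residuals of a vector supported in $T$ can have the same modulus. Each of its multipliers therefore has $\|u\|_1=1$ and $\|u\|_2\ge(s+1)^{-1/2}$.

A minimizer with the correct signs has a multiplier with $\operatorname{Sign}(\underline\beta_j)X_j^\top u\ge\lambda_1$ on $T$ and $|X_j^\top u|\le\lambda_1$ on $\bar T$. With probability tending to one, the first condition gives
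$$\lambda_1\le s^{-1}\|X\operatorname{Sign}(\underline\beta)\|_\infty\le\sqrt{2(\log n)/s}.$$
Now apply (2.4) to $X_{\bar T}^\top$, with $n$ blocks of $n^3-1$ rows and $N=\sqrt n\|\cdot\|_2$. The second condition then gives
$$\lambda_1\ge(\mathsf m_{n^3-1}-C)\|u\|_2\ge(1-o(1))\sqrt{6(\log n)/(s+1)}.$$
Since $s+1\le2s$, the two bounds are incompatible. ∎

## 5 Conclusions

We determined the signal strength that the generalized elastic net with $\ell_\infty$ loss needs for variable selection under uniform noise. The quantity $b_q$ in (1.3) is sufficient (Theorem 1) and necessary (Theorems 2 and 3), up to constants depending on $q$ and the confidence level. The convex penalty fails at every signal strength when $p\ge n^4$ (Theorem 4). This gives a statistical reason to pair $r=\infty$ with $q<1$. The value $q=1/2$ chosen empirically in [1] lies in the range $q\le2/3$ that is rate-optimal for bounded sparsity.

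The results concern global minimizers and independent Gaussian designs, and the tuning (3.1) involves $a$ and $s$. We have not optimized the exponents in (1.2). Whether the reweighted algorithms of [1] attain the same threshold remains open.
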